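\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\rng}[1]{\mathcal{C}(#1)}
\newcommand{\nullsp}[1]{\mathcal{N}(#1)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\title{The Reverse Order Law and Approximate Solutions\\ of the Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\k{e}dzierski showed that $(AB)^+=B^+A^+$ exactly when $X=B^+A^+$ solves
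$XWW^*WX=W^*$ with $W=AB$. We determine how far this criterion extends to
approximate solutions. For $W\ne0$ put $\rho=\|W^+\|\,\|XWW^*WX-W^*\|$ and
$\delta=\|X-W^+\|/\|W^+\|$, in the operator norm, and assume
$0<\rho\le1/30$. For matrices of any size, either $\delta\le2\rho$ or
$\delta\ge16(1-8\rho)/\rho^2$. As $\rho\to0$, the optimal constant in the
second alternative is $16$ for every rank of $W$ at least $4$, and $32$ for
rank $3$. In lower rank this alternative does not occur. For Hilbert space
operators such that $A,B,AB$ have closed ranges, the matrix bound is false, and
its sharp replacement is $\delta\ge(4-O(\rho))/\rho$. For a fixed matrix $W$ of
rank $r$, we show that $\rho\to0$ forces $\delta\to0$ if and only if no
non-zero singular value of $W$ has multiplicity $s$ with $2\le s\le r-2$.
\end{abstract}

\section{Introduction}
K\k{e}dzierski~\cite[Theorem~6.3]{Ked}, building on Greville~\cite{Greville} and
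Tian~\cite{Tian}, proved that for matrices $W=AB$ and $X=B^+A^+$
\begin{equation}\label{eq:criterion}
XWW^*WX=W^*\iff X=W^+.
\end{equation}
The Riccati equation on the left has many other solutions, which
\cite[Theorem~5.1]{Ked} describes in terms of involutions. By
(\ref{eq:criterion}), none of them equals $B^+A^+$. We ask whether
(\ref{eq:criterion}) can be improved to an error bound. For $W\ne0$ define the
normalized residual and the relative error
\begin{equation}\label{eq:def}
\rho=\|W^+\|\,\|XWW^*WX-W^*\|,\qquad \delta=\frac{\|X-W^+\|}{\|W^+\|}.
\end{equation}

It turns out that a small $\rho$ gives no upper bound for $\delta$. There are
real matrices with $W\to I_3$, $\rho\to0$ and $\delta\to\infty$. What survives is
a gap. For matrices with $\rho\le1/30$ we prove (Theorem~\ref{thm:main}) that
\begin{equation}\label{eq:gap}
\delta\le2\rho\qquad\text{or}\qquad\delta\rho^2\ge16(1-8\rho),
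\end{equation}
regardless of the sizes and condition numbers of $A$, $B$ and $W$. Both the
exponent $2$ and the constant $16$ are optimal, and we find the optimal
asymptotic constant in every rank (Theorem~\ref{thm:sharp}).

Although (\ref{eq:gap}) does not involve the dimension, it fails in infinite
dimension. For Hilbert space operators such that $A,B,W$ have closed ranges and
$\rho\le1/30$, we prove instead
\begin{equation}\label{eq:opgap}
\delta\le2\rho\qquad\text{or}\qquad\delta\rho\ge4(1-5\rho),
\end{equation}
and the constant $4$ is again optimal. Finally, Theorem~\ref{thm:fixed} lists the
matrices $W$ for which $\rho\to0$ implies $\delta\to0$ when only the
factorization varies. They are those whose non-zero singular values are all
distinct, all equal, or all equal except one.

The exact reverse order law is well understood, see~\cite{Tian,Ked2,KS} for
matrices and~\cite{Izumino} for operators. We know of no earlier quantitative
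form of~(\ref{eq:criterion}). Residual bounds for Riccati equations, such as
Sun's~\cite{Sun}, apply to approximate solutions already known to be stabilizing,
which corresponds to the first alternative in~(\ref{eq:gap}). Our proof uses a
fixed point argument in the manner of Stewart~\cite{Stewart} and the matrix sign
decomposition~\cite[Chapter~5]{Higham}. Its main step applies a local version of
Laguerre's inequality for real-rooted polynomials to a quotient of determinants.
That traces can forbid for matrices an approximation which is possible for
operators was observed, for nilpotents, by Herrero~\cite{HerreroTrace}. Our
infinite-dimensional example relies on a theorem of Apostol, Foia\c{s} and
Voiculescu~\cite{AFV}.

\section{Notation}
Matrices are real or complex, and operators are bounded linear maps between
complex Hilbert spaces. In estimates, real matrices are treated as complex ones.
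All matrix constructions below are real when their data are real. We write
$\|A\|$ for the operator norm, $A^*$ for the adjoint, $A^+$ for the
Moore--Penrose pseudoinverse, and $\rng A$, $\nullsp A$ for the range and the
kernel. An operator $T$ is \emph{unipotent} if $T-I$ is nilpotent. The matrix
units are $E_{ij}$.

A pair of operators $(A,B)$ is \emph{admissible} if $W=AB\neq0$ and $A,B,W$ have
closed ranges. The numbers $\rho,\delta$ of such a pair are given
by~(\ref{eq:def}) with $X=B^+A^+$. They do not change when $A$ is multiplied by a
positive scalar. In the constructions we also use~(\ref{eq:def}) for other $X$.
For fixed $W$ both numbers are continuous in $X$.

\section{Preliminaries}
The first lemma is standard. It contains all that the lower bounds need to know
about $B^+A^+$.

\begin{lemma}\label{lem:spectrum}
For an admissible pair and $X=B^+A^+$, the spectrum of $WX$ lies in $[0,1]$, and
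$\nullsp{WX}\subset\nullsp X$.
\end{lemma}

\begin{proof}
The operators $P=A^+A$ and $Q=BB^+$ are orthogonal projections, and $WX=AQA^+$
has the same non-zero spectrum as $PQ$ and as $PQP$. Let $WXy=0$ and $x=A^+y$.
Then $Px=x$ and $PQx=0$, so $\|Qx\|^2=\langle PQx,x\rangle=0$. Hence
$Xy=B^+Qx=0$.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $W$ be invertible and let $XW$ be unipotent. Then $X$ is a norm limit of
products $B^+A^+$, where $(A,B)$ is admissible and $AB=W$. If $W$ is an
$r\times r$ matrix, then $A$ and $B$ can be taken of sizes $r\times2r$ and
$2r\times r$.
\end{lemma}

\begin{proof}
The operator $T=WX$ is unipotent too. With respect to the orthogonal differences
of the subspaces $\nullsp{(T-I)^j}$, it is block triangular with finitely many
diagonal blocks, all equal to the identity. Replace these blocks by $c_jI$, with
distinct $c_j\in(0,1)$ close to $1$. The result $T'$ is close to $T$, and
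$T'=GCG^{-1}$ for $C=\diag(c_jI)$ and some invertible $G$. Put
\[
A=G\begin{bmatrix}C^{1/2}&(I-C)^{1/2}\end{bmatrix},\qquad
B=\begin{bmatrix}C^{-1/2}G^{-1}W\\0\end{bmatrix}.
\]
Then $AB=W$ and
\[
B^+A^+=\begin{bmatrix}W^{-1}GC^{1/2}&0\end{bmatrix}
\begin{bmatrix}C^{1/2}\\(I-C)^{1/2}\end{bmatrix}G^{-1}=W^{-1}T'.\qedhere
\]
\end{proof}

By Laguerre's inequality, the logarithmic derivative of a real-rooted polynomial
decreases between its zeros. The next lemma is a version for bounded functions on
a large disc. It makes no reference to the number of zeros.

\begin{lemma}\label{lem:laguerre}
Let $\ell\ge50$ and let $g$ be holomorphic near the disc $|z|\le\ell$, with
$g(1)=1$. Assume that $|g|\le e^\Lambda$ on the disc and that all zeros of $g$ in
the disc belong to $\mathbb R\setminus[-1,1]$. Then
\[
\re\left(\frac{g'(1)}{g(1)}-\frac{g'(-1)}{g(-1)}\right)\le\frac{9\Lambda}{\ell^2}.
\]
\end{lemma}

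\begin{proof}
Let $b$ be the product of the factors $b_a(z)=\ell(z-a)/(\ell^2-az)$ over the
zeros $a$ of $g$ with $|a|<\ell$, counted with multiplicity. For $x\in[-1,1]$ we
have $0<a(a-x)\le\ell^2-ax$, and therefore
\[
\frac{d^2}{dx^2}\log|b_a(x)|=-\frac1{(x-a)^2}+\frac{a^2}{(\ell^2-ax)^2}\le0.
\]
Thus $\log|b|$ is concave on $[-1,1]$.

The function $u=\Lambda-\log|g/b|$ is harmonic in the open disc. Since $|b|=1$ on
the boundary, the maximum principle gives $u\ge0$ and
$u(1)=\Lambda+\log|b(1)|\le\Lambda$. By Carath\'eodory's coefficient inequality
for non-negative harmonic functions,
\[
u(1+w)=u(1)+\re\sum_{n\ge1}c_nw^n\quad(|w|<\ell-1),\qquad
|c_n|\le\frac{2\Lambda}{(\ell-1)^n}.
\]
As $\log|g|=\Lambda+\log|b|-u$, the expression to be estimated is at most
$u_x(-1)-u_x(1)$. With $y=2/(\ell-1)$,
\[
u_x(-1)-u_x(1)=\re\sum_{n\ge2}nc_n(-2)^{n-1}
\le\Lambda\sum_{n\ge2}ny^n=\Lambda\,\frac{y^2(2-y)}{(1-y)^2}
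\le\frac{9\Lambda}{\ell^2}.\qedhere
\]
\end{proof}

\section{Sign Trick}\label{sec:sign}
In this section $(A,B)$ is admissible and scaled so that $\|W^+\|=1$. Fix $t>0$
with $\rho\le t\le1/30$, and put
\begin{equation}\label{eq:eps}
\eps=\frac{t}{2-6t}\le\frac1{54}.
\end{equation}
Identify $\rng{W^*}$ with $\rng W$ by the polar decomposition of $W$. Then
\[
W=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\qquad
X=B^+A^+=\begin{bmatrix}X_0&X_1\\X_2&X_3\end{bmatrix},\qquad \Sigma\succeq I.
\]
The upper left block of the residual is $R_0=X_0\Sigma^3X_0-\Sigma$, so
$\|R_0\|\le t$.

\begin{lemma}\label{lem:reduce}
The operator $X_0$ is invertible and the spectrum of $X_0\Sigma$ lies in $(0,1]$.
Moreover,
\[
X=\begin{bmatrix}X_0&X_0\eta\\ \xi X_0&\xi X_0\eta\end{bmatrix}
\quad\text{with}\quad\|\xi\|,\|\eta\|\le\frac t{1-t}.
\]
\end{lemma}

\begin{proof}
The operator $X_0\Sigma^3X_0=\Sigma+R_0$ has an inverse of norm at most
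$1/(1-t)$. In particular $X_0$ is invertible. Put $\eta=X_0^{-1}X_1$ and
$\xi=X_2X_0^{-1}$. The off-diagonal blocks of the residual are
$(\Sigma+R_0)\eta$ and $\xi(\Sigma+R_0)$, which gives the norm bounds. Now apply
Lemma~\ref{lem:spectrum} to
\[
WX=\begin{bmatrix}\Sigma X_0&\Sigma X_0\eta\\0&0\end{bmatrix}.
\]
It gives the claim on the spectrum, as $X_0\Sigma$ is similar to $\Sigma X_0$.
Every vector $(-\eta y,y)$ lies in $\nullsp{WX}\subset\nullsp X$, so
$X_3=X_2\eta$.
\end{proof}

The next lemma extends to approximate solutions the involution that appears
in~\cite[Theorem~5.1]{Ked}.

\begin{lemma}\label{lem:sign}
There are operators $J,F$ such that
\begin{equation}\label{eq:JF}
X_0\Sigma=J(I+F),\qquad J^2=I,\qquad\|F\|\le\eps,\qquad
\|X_0\|\ge\frac{1-\eps}{\eps}\|JF\|.
\end{equation}
If $J=I$, then $\delta\le2t$. If $J\ne I$ and $A,B$ are matrices, then
$Y=X_0\Sigma^3$ has an eigenvalue with negative real part.
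\end{lemma}

\begin{proof}
We first construct an operator near $\Sigma^{-1}$ with the same residual as
$X_0$. Let
\[
\mathcal L(Z)=\int_0^\infty e^{-s\Sigma^2}Ze^{-s\Sigma^2}\,ds,
\qquad\text{so that}\qquad \Sigma^2\mathcal L(Z)+\mathcal L(Z)\Sigma^2=Z.
\]
Since $\int_0^\infty\|\Sigma e^{-s\Sigma^2}x\|^2ds=\|x\|^2/2$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:half}
\|\Sigma\mathcal L(Z)\Sigma\|\le\|Z\|/2.
\end{equation}
Next, $\|\Sigma^{3/2}e^{-s\Sigma^2}\|\le(3/(4es))^{3/4}$ and
$\|e^{-s\Sigma^2}\|\le e^{-s}$. As $(3/(4e))^{3/4}\Gamma(1/4)<1.39<\sqrt2$, both
$\Sigma^{3/2}\mathcal L(Z)$ and $\mathcal L(Z)\Sigma^{3/2}$ have norm at most
$\sqrt2\|Z\|$. Hence
\[
\|\mathcal L(Z)\Sigma^3\mathcal L(Z')\|\le2\|Z\|\,\|Z'\|.
\]
By~(\ref{eq:eps}), $t+8\eps^2\le2\eps$ and $8\eps<1$. Therefore
$Z\mapsto R_0-\mathcal L(Z)\Sigma^3\mathcal L(Z)$ is a contraction of the ball
$\|Z\|\le2\eps$ into itself. Let $Z$ be its fixed point, and put
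\[
E=\mathcal L(Z),\qquad \widehat X=\Sigma^{-1}+E,\qquad\Phi=\Sigma E\Sigma.
\]
Then $\widehat X\Sigma^3\widehat X=\Sigma+R_0=X_0\Sigma^3X_0$, and
$\|E\|\le\|\Phi\|\le\eps$ by~(\ref{eq:half}).

The operator $\widehat Y=\widehat X\Sigma^3$ satisfies $\widehat Y^2=Y^2$. It is
similar to $\Sigma^2+\Sigma^{1/2}\Phi\Sigma^{1/2}$, whose Hermitian part is at
least $(1-\eps)I$, so its spectrum lies in the open right half-plane. Thus
$\widehat Y$ is the principal square root of $Y^2$ in the holomorphic functional
calculus, and it commutes with $Y$. Consequently $J=Y\widehat Y^{-1}$ is an
involution commuting with $\widehat Y$, and $X_0=J\widehat X$. With
$F=\Sigma^{-1}\Phi$ we obtain $X_0\Sigma=J(I+F)$, $\|F\|\le\eps$ and
\[
JF=X_0\Sigma F(I+F)^{-1}=X_0\Phi(I+F)^{-1}.
\]
This proves~(\ref{eq:JF}).

If $J=I$, then $X_0=\Sigma^{-1}+E$. By Lemma~\ref{lem:reduce},
\[
\delta\le\|E\|+\max(\|X_0\eta\|,\|\xi X_0\|)+\|\xi X_0\eta\|
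\le\eps+(1+\eps)\frac t{(1-t)^2}\le2t.
\]
If $J\ne I$, then $Y=-\widehat Y$ on the non-zero invariant subspace
$\nullsp{J+I}$, which gives the last claim.
\end{proof}

\section{Main Result}
It remains to see how large $JF$ must be if $J\neq I$ and $J(I+F)$ has positive
spectrum. The answer is different for operators and for matrices.

\begin{lemma}\label{lem:operator}
Let $J\ne I$ be an involution on a Hilbert space and let $\|F\|\le\eps<1$. If the
spectrum of $J(I+F)$ lies in $(0,\infty)$, then $\|JF\|\ge2(1-\eps)$.
\end{lemma}

\begin{proof}
Suppose that $\eps+\|JF\|/2<1$. For $s\in[0,1]$ and $y\in\mathbb R$ the operator
\[
J+sJF-iyI=(J-iyI)\left(I+s\,\frac{F+iyJF}{1+y^2}\right)
\]
is then invertible. So the Riesz projection of $J+sJF$ for the left half-plane is
norm continuous in $s$. It is non-zero for $s=0$ and zero for $s=1$. This is
impossible, because a non-zero idempotent has norm at least $1$.
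\end{proof}

\begin{lemma}\label{lem:matrix}
Let $J\ne I$ be an involutory matrix and let $\|F\|\le\eps$, where
$0<\eps\le1/50$. If all eigenvalues of $T=J(I+F)$ are positive, then
$\|JF\|\ge4/\eps-11$.
\end{lemma}

\begin{proof}
Let $\ell=1/\eps$, and let $q\ge1$ be the rank of the idempotent $\Pi=(I-J)/2$.
As $JF=F-2\Pi F$, it suffices to prove $\|\Pi F\|\ge2\ell-5$. We may therefore
assume $\|\Pi F\|\le2\ell$.

For $|z|\le\ell$ the matrix $D(z)=2I-(z-1)F$ has an inverse of norm at most
$1/(1-\eps)$. Hence
\[
g(z)=\frac{\det\big((z+1)I-(z-1)T\big)}{\det D(z)}
\]
is holomorphic near this disc. Its zeros have the form $(\lambda+1)/(\lambda-1)$,
where $\lambda\ne1$ is an eigenvalue of $T$. So they lie in
$\mathbb R\setminus[-1,1]$.

Substituting $T=(I-2\Pi)(I+F)$ gives
\[
\big((z+1)I-(z-1)T\big)D(z)^{-1}=I-\Pi+\Pi\big(zI+(z^2-1)FD(z)^{-1}\big).
\]
This matrix preserves $\rng\Pi$ and induces the identity on the quotient space.
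Thus $g$ is a determinant of size $q$,
\begin{equation}\label{eq:smalldet}
g(z)=\det\big(zI_q+(z^2-1)M(z)\big),\qquad
M(z)=\Pi FD(z)^{-1}\big|_{\rng\Pi}.
\end{equation}
In particular $g(1)=1$, and on the disc
\[
|g(z)|\le\left(\ell+(\ell^2+1)\frac{2\ell}{1-\eps}\right)^q\le\ell^{4q}.
\]
The range of $\Pi FD(z)^{-1}$ lies in $\rng\Pi$, so its trace equals $\tr M(z)$.
Differentiating~(\ref{eq:smalldet}), we find
\[
\frac{g'(1)}{g(1)}=q+\tr(\Pi F),\qquad
\frac{g'(-1)}{g(-1)}=-q+\tr\big(\Pi F(I+F)^{-1}\big).
\]
Lemma~\ref{lem:laguerre} with $\Lambda=4q\log\ell$ now yields
\[
2q+\re\tr\big(\Pi F^2(I+F)^{-1}\big)\le\frac{36q\log\ell}{\ell^2}.
\]
The matrix under the trace has rank at most $q$ and norm at most
$\|\Pi F\|/(\ell-1)$. After division by $q$,
\[
\|\Pi F\|\ge(\ell-1)\left(2-\frac{36\log\ell}{\ell^2}\right)
\ge2\ell-2-\frac{36\log\ell}{\ell}\ge2\ell-5.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
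Let $(A,B)$ be an admissible pair with $\rho\le1/30$ and $\delta>2\rho$. Then
\[
\delta\rho\ge4(1-5\rho).
\]
If $A$ and $B$ are matrices, then
\[
\delta\rho^2\ge16(1-8\rho).
\]
\end{theorem}

\begin{proof}
Use the notation of Section~\ref{sec:sign}, and suppose that $\delta>2t$. Then
$J\ne I$ by Lemma~\ref{lem:sign}, and $J(I+F)$ has positive spectrum by
Lemma~\ref{lem:reduce}. Note that $\delta\ge\|X_0\|-1$ and $1/\eps=2/t-6$.
By~(\ref{eq:JF}) and Lemma~\ref{lem:operator},
\begin{equation}\label{eq:large}
\|X_0\|-1\ge\frac{2(1-\eps)^2}{\eps}-1\ge\frac2\eps-5=\frac4t-17.
\end{equation}
For matrices, Lemma~\ref{lem:matrix} gives
\[
\|X_0\|-1\ge\left(\frac1\eps-1\right)\left(\frac4\eps-11\right)-1
\ge\frac4{\eps^2}-\frac{15}\eps\ge\frac{16}{t^2}-\frac{126}t.
\]
If $\rho$ were zero, (\ref{eq:large}) would hold for all small $t>0$, which is
absurd. So $\rho>0$, and the choice $t=\rho$ proves both claims.
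\end{proof}

In particular, $\rho=0$ implies $\delta=0$. This recovers~(\ref{eq:criterion})
and shows that it holds for all admissible pairs of operators. For matrices we
also get a sufficient condition for an error bound.

\begin{corollary}
Let $A,B$ be matrices with $W=AB\ne0$, let $X=B^+A^+$, and let
$R=XWW^*WX-W^*$. If $\|W^+\|\,\|R\|\le1/30$ and
$\|X\|\,\|W^+\|\,\|R\|^2\le11$, then
\[
\|B^+A^+-(AB)^+\|\le2\|W^+\|^2\|R\|.
\]
\end{corollary}

\begin{proof}
We have $\delta\rho^2\le11+\rho^2<16(1-8\rho)$, so $\delta\le2\rho$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Consider admissible pairs with $\rho\le1/30$ and $\delta>2\rho$.
\begin{enumerate}[i)]
\item There are no such pairs of matrices with $\rank AB\le2$.
\item Over such pairs of matrices with $\rank AB=r$,
\[
\liminf_{\rho\to0}\delta\rho^2=
\begin{cases}32&\text{if }r=3,\\16&\text{if }r\ge4.\end{cases}
\]
\item Over such pairs of operators, $\liminf_{\rho\to0}\delta\rho=4$.
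\end{enumerate}
The limits are attained along sequences with $AB\to I$, which in ii) consist of
real matrices.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $\rho>0$ and the lower bounds $16$ and $4$. Let
$r\le3$ and apply Lemma~\ref{lem:sign} with $t=\rho$. Then $J\neq I$, and
$T=J(I+F)$ has positive eigenvalues. Since $\re\det(I+F)>0$, we get $\det J=1$.
For $r\le2$ this leaves only $J=-I$, but $-(I+F)$ has no positive eigenvalue.
This proves i).

For $r=3$ we have $\tr J=-1$ and $\rank(J+I)=1$. Put $G=F^2(I+F)^{-1}$, so that
$(I+F)+(I+F)^{-1}=2I+G$. Then
\[
6\le\tr(T+T^{-1})=-2+\tr\big((J+I)G\big)-\tr G
\le-2+\big(\|JF\|+4\eps\big)\frac\eps{1-\eps}.
\]
Hence $\|JF\|\ge8/\eps-O(1)$, and~(\ref{eq:JF}) gives
$\delta\rho^2\ge32-O(\rho)$.

Examples~\ref{ex:four}, \ref{ex:three} and~\ref{ex:op} below provide $W\to I$ and
$X$ such that $XW$ is unipotent, $\rho\to0$, and the limits are $16$, $32$ and
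$4$, respectively. For $r>4$, append an identity block to $W$ and $X$ in
Example~\ref{ex:four}. By Lemma~\ref{lem:realize}, each $X$ can be replaced by a
product $B^+A^+$ with $AB=W$ without changing the limits.
\end{proof}

\begin{remark}
The bound $\delta\le2\rho$ has the right order, although we have not optimized
its constant. For $A=[\sqrt c,\ \sqrt{1-c}\,]$ and $B=[1/\sqrt c,\ 0]^*$ with
$0<c<1$, one has $\delta=1-c$ and $\rho=1-c^2$.
\end{remark}

\section{Stability for a Fixed Product}
Now the product is fixed and only its factorization varies. The inner dimension
of the factorization is arbitrary.

\begin{theorem}\label{thm:fixed}
For a matrix $W$ of rank $r\ge1$ the following conditions are equivalent.
\begin{enumerate}[i)]
\item There is $\rho_W>0$ such that $\delta\le2\rho$ for every matrix
factorization $W=AB$ with $\rho\le\rho_W$.
\item $\delta\to0$ along every sequence of matrix factorizations of $W$ with
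$\rho\to0$.
\item No non-zero singular value of $W$ has multiplicity $s$ with
$2\le s\le r-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly i) implies ii).

\smallskip
iii) $\Rightarrow$ i). Suppose that $\rho\to0$ and $\delta>2\rho$ along a
sequence of factorizations. Use Section~\ref{sec:sign} with $t=\rho>0$, and put
$H=\Sigma^2$. Then $Y=X_0\Sigma^3$ satisfies $Y^2=H^2+R_0\Sigma^3\to H^2$, and
the eigenvalues of $YH^{-1}=X_0\Sigma$ lie in $(0,1]$. By Lemma~\ref{lem:sign},
$Y$ has an eigenvalue with negative real part. By~(\ref{eq:large}),
$\|Y\|\to\infty$. Condition iii) leaves three cases.

If $H$ is scalar, then all eigenvalues of $Y$ are positive, a contradiction.

If $H$ has simple eigenvalues, then eventually so does $Y^2$, and its spectral
projections converge. Since $Y$ commutes with $Y^2$, it is a linear combination
of these projections, with bounded coefficients. This contradicts
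$\|Y\|\to\infty$.

In the last case $H=hI+(k-h)vv^*$, where $\|v\|=1$ and $h\ne k$ are positive.
Pass to a subsequence along which a simple eigenvalue $y$ of $Y$ tends to
$\pm k$, while $q$ of the other eigenvalues tend to $-h$ and $r-1-q$ tend to $h$.
Let $\lambda=\lim y/h=\pm k/h$. We compute the limit of $\det(\frac yhH-Y)$ in
two ways.

The eigenvalues of $YH^{-1}$ lie in $(0,1]$ and $(\det YH^{-1})^2\to1$, so they
all tend to $1$. The limit is therefore $h^{r-1}k(\lambda-1)^r$. On the other
hand, $yI-Y$ is singular, so
\[
\det\Big(\frac yhH-Y\Big)=\frac yh(k-h)\,v^*\adj(yI-Y)v
=\frac yh(k-h)\,v^*\Pi_yv\prod_{y'}(y-y').
\]
Here $y'$ runs over the other eigenvalues of $Y$, and $\Pi_y$ is the spectral
projection of $Y$ at $y$. It is also the spectral projection of $Y^2$ at its
simple eigenvalue $y^2$, so $\Pi_y\to vv^*$. Comparing the two limits gives
\[
\lambda(k-h)(\lambda+1)^q=k(\lambda-1)^{q+1}.
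\]
Since $\lambda(k-h)=k(\lambda\mp1)$, this reads $(\lambda+1)^q=(\lambda-1)^q$ for
the upper sign, and $(\lambda+1)^{q+1}=(\lambda-1)^{q+1}$ for the lower one. As
$|\lambda+1|\ne|\lambda-1|$, we must have the upper sign and $q=0$. So all
eigenvalues of $Y$ have positive limits, again a contradiction.

\smallskip
ii) $\Rightarrow$ iii). Suppose that iii) fails. After scaling, the squared
non-zero singular values of $W$, listed with multiplicity, include $1,1,k,l$ with
$k,l\ne1$. Let $x,w,z$ be real parameters. If $k\ne l$, put $H=\diag(1,k,l,1)$
and
\[
Y_0=\begin{bmatrix}0&0&0&1\\0&-k&0&0\\0&0&l&0\\1&0&0&0\end{bmatrix},\qquad
S=\begin{bmatrix}1&1&x&0\\0&1&w&z\\0&0&1&1\\0&0&0&1\end{bmatrix}.
\]
If $k=l$, put $H=\diag(1,k,1,k)$ and
\[
Y_0=\begin{bmatrix}0&0&1&0\\0&0&0&k\\1&0&0&0\\0&k&0&0\end{bmatrix},\qquad
S=\begin{bmatrix}1&x&0&w\\0&1&1&0\\0&0&1&z\\0&0&0&1\end{bmatrix}.
\]
In both cases $Y_0^2=H^2$. For $Y=S^{-1}Y_0S$, expansion along the first column
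gives
\[
\det(\lambda H-Y)=\det(\lambda SH-Y_0S)=kl(\lambda^2-1)^2+\lambda p(\lambda),
\]
where, respectively,
\begin{align*}
p&=(\lambda-l)\big[(k-1)w(l\lambda+k)-k(l-1)x(\lambda+1)\big]
   -(k-1)lz(\lambda+k)(\lambda-1),\\
p&=k(k-1)\big[(k-1)w\lambda+z(k\lambda^2-1)-x(\lambda^2-k)\big].
\end{align*}
The polynomials multiplying $x,w,z$ are linearly independent. In the first case
this holds because $l\lambda+k$ and $\lambda+1$ are independent and
$(\lambda+k)(\lambda-1)$ does not vanish at $l$. In the second it holds because
$k^2\ne1$. Choose the parameters so that $p=-4kl(\lambda-1)^2$. Then
$\det(\lambda H-Y)=kl(\lambda-1)^4$, that is, $YH^{-1}$ is unipotent.

Let $\Delta=\diag(1,\tau,\tau^2,\tau^3)$, $Y_\tau=\Delta^{-1}Y\Delta$ and
$X_\tau=Y_\tau H^{-3/2}$. Since $\Delta$ commutes with $H$, the matrix
$X_\tau H^{1/2}$ is unipotent. The matrix $Y^2-H^2=S^{-1}H^2S-H^2$ is strictly
upper triangular, so as $\tau\to0$
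\[
X_\tau H^{3/2}X_\tau-H^{1/2}=(Y_\tau^2-H^2)H^{-3/2}\to0.
\]
However, $Y_\tau$ has the eigenvalue $-1$. Hence $\|Y_\tau-H\|\ge1$, and $X_\tau$
stays away from $H^{-1/2}$.

Take a compact SVD $W=U\Sigma V^*$, ordered so that
$\Sigma=\diag(H^{1/2},\Sigma_1)$. Lemma~\ref{lem:realize}, applied to $\Sigma$
and $\diag(X_\tau,\Sigma_1^{-1})$, gives factorizations $\Sigma=AB$ with
$\rho\to0$ and $\delta\not\to0$. The factorizations $W=(UA)(BV^*)$ have the same
$\rho$ and $\delta$, so ii) fails.
\end{proof}

\section{Examples}
The following examples complete the proof of Theorem~\ref{thm:sharp}. In each of
them $\tau>0$ tends to zero, $W\to I$, and $XW$ is unipotent.

\begin{example}[rank $4$]\label{ex:four}
Let $N=\begin{bmatrix}0&0\\1&0\end{bmatrix}$ and
\[
C_\pm=I+\Big(\tau\pm\frac{\tau^3}4\Big)N,\qquad
M=-\frac4{\tau^2}(I+\tau N),\qquad
K=\tau N^*+\Big(\frac{\tau^5}8-\frac{\tau^3}2\Big)N.
\]
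Put
\[
W=\begin{bmatrix}I&0\\K&I\end{bmatrix},\qquad
Z=\begin{bmatrix}-C_+&M\\0&C_-\end{bmatrix},\qquad X=W^{-1}ZW^{-1}.
\]
Since $\det W=1$ and $M$ commutes with $C_+$, the characteristic polynomial of
$XW=W^{-1}Z$ is
\begin{align*}
\det(\lambda W-Z)&=\det\big((\lambda I-C_-)(\lambda I+C_+)+\lambda KM\big)\\
&=\det\begin{bmatrix}\lambda^2-4\lambda-1&-4\lambda/\tau\\
2\tau(\lambda-1)&\lambda^2-1\end{bmatrix}=(\lambda-1)^4.
\end{align*}
The residual $R=XWW^*WX-W^*$ satisfies $WRW=ZW^*Z-WW^*W$. Using
$M(C_--C_+)=2\tau N$, we get
\[
ZW^*Z=\begin{bmatrix}C_+^2&2\tau N-C_+K^*C_-\\0&C_-^2\end{bmatrix},\qquad
WW^*W=\begin{bmatrix}I&\tau N\\2\tau N^*&I\end{bmatrix}+O(\tau^2).
\]
Hence $WRW=2\tau(E_{21}-E_{32}+E_{43})+O(\tau^2)$, and $\rho=2\tau+O(\tau^2)$. On
the other hand $\delta=4\tau^{-2}(1+O(\tau))$. Therefore $\delta\rho^2\to16$.
\end{example}

\begin{example}[rank $3$]\label{ex:three}
For real $(\alpha,\gamma,\nu)$ near $(8,\frac12,1)$ let
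\[
Y=\begin{bmatrix}-1&-\tau&\alpha/\tau^2\\2\tau^3/\alpha&-1&0\\0&0&1\end{bmatrix},
\qquad
H=\begin{bmatrix}1&\tau&\gamma\tau^2\\ \tau&1&\tau\\
\gamma\tau^2&\tau&\nu\end{bmatrix}.
\]
The polynomial $f(\lambda)=\det(\lambda H-Y)-(\lambda-1)^3\det H$ has degree at
most $2$. Conjugating both matrices by $\diag(1,\tau,\tau^2)$ shows that its
coefficients are analytic in $(\alpha,\gamma,\nu,\tau^2)$, and that at $\tau=0$
\[
f=(\lambda+1)^2(\nu\lambda-1)-\alpha\lambda\big((1-\gamma)\lambda-\gamma\big)
-\nu(\lambda-1)^3.
\]
This vanishes identically for $(\alpha,\gamma,\nu)=(8,\frac12,1)$. The three
partial derivatives there are
\[
-\tfrac12\lambda(\lambda-1),\qquad8\lambda(\lambda+1),\qquad
\lambda(\lambda+1)^2-(\lambda-1)^3,
\]
and they are linearly independent. By the implicit function theorem, $f=0$ for
some $(\alpha,\gamma,\nu)=(8,\frac12,1)+O(\tau^2)$.

With this choice put $W=H^{1/2}$ and $X=YH^{-3/2}$. Then $XW=YH^{-1}$ is
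unipotent, and the residual is
\[
(Y^2-H^2)H^{-3/2}=-2\tau(E_{21}+E_{32})+O(\tau^2).
\]
So $\rho=2\tau+O(\tau^2)$ and $\delta=8\tau^{-2}(1+O(\tau))$. Therefore
$\delta\rho^2\to32$.
\end{example}

The last example uses the theorem of Apostol, Foia\c{s} and
Voiculescu~\cite{AFV}, see also~\cite[Chapter~5]{HerreroBook}. It states that an
operator $N$ on a separable infinite-dimensional complex Hilbert space is a norm
limit of nilpotent operators if and only if its spectrum and essential spectrum
are connected and contain $0$, and $N-\lambda I$ has index zero whenever it is
semi-Fredholm.

\begin{example}[infinite dimension]\label{ex:op}
Let
\[
G=\begin{bmatrix}0&-i\\i&0\end{bmatrix},\qquad
J=\begin{bmatrix}1&2/\sinh\tau\\0&-1\end{bmatrix}.
\]
On $L^2([-\tau,\tau];\mathbb C^2)$ let $W$ be the positive operator of
multiplication by $e^{-sG/2}$, $s\in[-\tau,\tau]$, and let $X'=JW^{-3}$. As
$J^2=I$, the residual of $X'$ is $W^{-3}-W$. Thus for $X'$ we have
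$\rho=2\tau+O(\tau^2)$ and $\delta=2/\tau+O(1)$.

The operator $T=X'W$ is multiplication by $T(s)=Je^{sG}$. This matrix has
determinant $-1$ and trace $2i\sinh s/\sinh\tau$. Its eigenvalues are
$e^{i\varphi}$ and $-e^{-i\varphi}$, where $\sin\varphi=\sinh s/\sinh\tau$ and
$|\varphi|\le\pi/2$. So the spectrum of $T$ is the whole unit circle.

Let $|\lambda|=1$ and choose $s_0$ such that $T(s_0)-\lambda I$ is singular. Take
functions of norm one with values in its kernel, supported on disjoint intervals
converging to $s_0$. They form an orthonormal sequence on which $T-\lambda I$
tends to zero. The same construction works for the adjoint, so $T-\lambda I$ is
not semi-Fredholm. Hence the essential spectrum is also the unit circle, and
$T-\lambda I$ is semi-Fredholm only when it is invertible.

By the theorem just quoted, applied to $T-I$, there are unipotent operators
$T'$ arbitrarily close to $T$. For $X=T'W^{-1}$ with $T'$ close enough to $T$, we
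obtain $\rho\to0$ and $\delta\rho\to4$. In particular $\delta\to\infty$ while
$\delta\rho^2\to0$. By Lemma~\ref{lem:realize}, the matrix
alternative~(\ref{eq:gap}) is therefore false for admissible pairs of operators.
\end{example}

\end{document}
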